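# LONG RUN POLICIES OF LEARNING ALGORITHMS: A PROOF BY COMPARING TWO RUNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main result of Possnig 2025: interacting learning algorithms can converge to the stable equilibria of an associated differential equation, and cannot remain near the unstable ones. The proof uses no invariant manifold, no continuous time approximation, and no central limit theorem. It shows that two runs which stay near an unstable equilibrium must have received almost the same discounted noise, which the variability of the noise rules out. Examples identify the corrections that the printed statements require. The criterion for learning static Nash in a repeated Bertrand game follows from two linear equations.

**JEL classification.** C62, C73, D43, D83.

**Keywords.** Stochastic Approximation, Unstable Equilibria, Learning in Games, Algorithmic Collusion.

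Pricing software that learns from market data may settle on competitive or on collusive prices, and a regulator would like to know which. Possnig 2025 reduces this question to an eigenvalue computation. The main result of that paper, its Theorems 1 and 2, says that stable equilibria are learned with positive probability and unstable ones with probability zero. Its conclusions on monitoring and regulation rest on this result, which it obtains by citing the general theory of stochastic approximation.

I prove both halves directly from the updating rule. The stable half is a one-step contraction. The difficulty lies in the unstable half. Existing proofs construct the surface of points from which the noiseless dynamics fail to escape, and then show that noise drives the algorithm off that surface. I subtract one run of the algorithm from another instead. The difference obeys an almost linear recursion, so the surface is never needed. The only outside tools are linear algebra and three textbook facts about martingales.

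Read literally, the printed statements are false, so I should say which version is proved. In Theorem 1, the algorithms must be able to reach the equilibrium, and stability must account for relative stepsizes, as it does in Possnig's own proof. In Theorem 2, the bias needs a rate, and I use a weaker one than Possnig's commentary describes. If the noise has only two moments, its nondegeneracy must also be measured by a first moment. Appendix A gives a counterexample for each of these four points. Otherwise the generality is unchanged: the equilibrium need not be hyperbolic or isolated, stepsizes need not be monotone, and their ratios may converge arbitrarily slowly.

## Related Literature

Firstly, Possnig 2025 derives Theorem 1 from the ODE method (Borkar 2009) and the attractor theorem of Faure and Roth 2010. Theorem 2 is referred to Benaïm and Faure 2012, the closest earlier result for continuously differentiable dynamics. Their proof combines an invariant manifold, a transversal bundle over it, pseudotrajectory estimates, and a limit theorem for the rescaled noise. In its arXiv version, the result is stated for stepsizes $1/n$, no bias, and more than two moments.

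Secondly, avoidance of unstable points goes back to Pemantle 1990 and Brandière and Duflo 1996. See Benaïm 1999 for extensions and Benaïm 2016 for the neighborhood form used here. Raimond and Tarrès 2023 point out inaccuracies in the proof of Brandière and Duflo and establish a corrected theorem. At a saddle, these arguments need an invariant manifold and a Hölder continuous Jacobian. The proof below needs neither.

Thirdly, several of my ingredients are borrowed. Lemma 1 is a discrete form of the estimate of Perron 1930, and the exponential weights come from the Lyapunov–Perron method. Qiu et al. 2026 apply that method path by path, fixing the noise and randomizing the initial point. Jin et al. 2021 compare two runs to obtain finite-time escape from saddles under injected symmetric noise. Discounted noise series appear in Brandière and Duflo 1996, and the closing use of Lévy's law is standard in this literature. Lemma 2 is a variant of the square function inequality of Burkholder 1966, proved by the usual duality. Absorbing the noise tail into the iterate, as I do for Theorem 1, is also standard (cf. Kushner and Clark 1978). What I have not seen elsewhere is the application of Perron's estimate to two runs with different noise as a replacement for the invariant manifold.

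## I. Multi-Agent Learning

Each of $N$ algorithms chooses one real action for each of $K$ commonly observed states, so a policy profile is a vector $\rho\in\mathbb R^{NK}$. Algorithm $i$ moves its policy along an estimate of a critic $F^i(\rho)$. This may be its payoff gradient, or its best response minus its current policy. Interior equilibria are zeros of the stacked critic $F$.

Let $\alpha_n$ be the first algorithm's stepsize, and let the diagonal matrix $A_n\to A$ collect all stepsizes relative to it. The updating rule is

$$\rho_{n+1}=\rho_n+\alpha_nA_n\big[F(\rho_n)+d_{n+1}+M_{n+1}\big],\tag{1}$$

where $d_{n+1}$ is a bias and $M_{n+1}$ is martingale difference noise. Assumption 1 in Appendix A lists the conditions on these terms and is maintained throughout.

## II. Long Run Behavior: Main Results

**Definition 1.** The *limit set* $L$ is the set of subsequential limits of $(\rho_n)$. For a zero $\rho^*$ of $F$, put $H=A\,DF(\rho^*)$. Call $\rho^*$ *asymptotically stable* if every eigenvalue of $H$ has negative real part, and *linearly unstable* if some eigenvalue has positive real part.

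**Theorem 1.** *An asymptotically stable $\rho^*$ has an open neighborhood $U$ such that, almost surely, $\rho_n\to\rho^*$ if and only if $\rho_n\in U$ infinitely often. Moreover,*

$$\mathbb P[L=\{\rho^*\}]>0$$

*whenever $\rho^*$ is attainable in either of the following senses:*

*(a) $\mathbb P[\rho_n\in U\text{ infinitely often}]>0$;*

*(b) $\mathbb P[\rho_n\in U]>0$ for infinitely many $n$, and $\|d_n\|$ is bounded by a deterministic sequence tending to zero.*

Condition (a) is plainly necessary too, so the theorem covers every case in which the conclusion holds. The first part of (b) is automatic when each update has full support.

**Proof Sketch of Theorem 1.** Add the sum of all future noise to the current profile. The corrected profile follows a contraction with a vanishing error. Once it is close to $\rho^*$ at a late date, it stays close and converges.

**Theorem 2.** *A linearly unstable $\rho^*$ has an open neighborhood $U$ such that*

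$$\mathbb P[L\subset U]=0.$$

**Proof Sketch of Theorem 2.** Call a run *trapped* if it stays in $U$. Take two trapped runs that nearly agree at date $n$, and project their difference on an unstable direction. The dynamics amplify this projection exponentially, yet it remains bounded. Hence the two noise sequences, discounted back to date $n$, have nearly equal sums. If trapping had positive probability, it would be nearly certain after a suitable history. The discounted noise would then be nearly constant, which it is not.

Full proofs are in Appendix B.

## III. Bertrand Application

Consider Possnig's symmetric duopoly with best response critics, $A=I$, and discount factor $\delta\in(0,1)$. A firm charging $p$ against $q$ earns $\pi(p,q)=(p-c)X(p,q)$, which is $\mathcal C^2$ and quasiconcave in $p$. Subscripts on $\pi$ denote derivatives at the interior static equilibrium $(p_N,p_N)$, where $\pi_{11}<0<\pi_2$. Let $\rho_N$ play $p_N$ in every state.

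The next state is a function of the current state and of a shock. The shock has density $g(a;P)$ on a compact set $\Omega$ of measure $|\Omega|$, where $P=p+q$. As in the source, the transition matrix $T(P)$ is $\mathcal C^2$ and may be differentiated under the integral. Evaluate $T$ and $T'$ at $P_N=2p_N$, and define

$$\Psi=\delta T'(I-\delta T)^{-1},\qquad \chi=\max_{\nu\in \operatorname{eig}(\Psi)}\frac{|\pi_{12}+\pi_2\operatorname{Re}\nu|}{|\pi_{11}|}.$$

Let $\xi_o,\xi_c$ be the own and cross price elasticities of demand, $d\xi_o$ the sum of the two partial derivatives of $\xi_o$, and $G_N$ the logarithmic derivative of the Lerner index $(p-c)/p$, all at $p_N$.

**Theorem 3.**

*(1) If $\chi<1$ and $\rho_N$ is attainable, then $\rho_N$ is learned with positive probability.*

*(2) If $\chi>1$, then $\rho_N$ is learned with probability zero.*

*(3) If $0\le\pi_{12}<|\pi_{11}|$, then $\chi<1$ whenever*

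$$\sup_{a\in\Omega}|\partial_Pg(a;P_N)|<\frac{1-\delta}{\delta|\Omega|}\cdot\frac{|\xi_o|G_N-d\xi_o}{\xi_c}.$$

This gives parts (1) and (3) of Possnig's Theorem 3 with an explicit constant, under the sign conditions used in its proof. Part (2) of that theorem asserts instability when $\inf_a|\partial_Pg|$ is large. No such condition can force instability for every state variable, since with a single state $T'=0$ whatever $g$ is. The condition $\chi>1$ replaces it.

## IV. Conclusion

The selection of stable equilibria can be read off the updating rule itself. Near a stable equilibrium, errors are forgotten. Near an unstable one, staying requires future errors to add up to an almost predetermined value. I have not treated unstable cycles, or the non-vanishing bias that Possnig defers to an online appendix.

## Appendix A. Conditions on the Algorithm

Write $\|\cdot\|$ for the Euclidean norm, and let $\rho_n$ and $M_n$ be adapted to a filtration $(\mathcal F_n)$.

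**Assumption 1.**

1. The stepsizes are positive and deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The limit $A$ has positive diagonal.
2. $F(\rho^*)=0$, and $F$ is $\mathcal C^1$ near $\rho^*$.
3. $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$, and $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]$ is bounded by a constant.
4. Almost surely, $d_n\to0$ or $\sum\alpha_n\|d_{n+1}\|<\infty$.
5. There are $\kappa_0>0$ and a neighborhood $\mathcal U$ of $\rho^*$ such that $\mathbb E[\,|u\cdot M_{n+1}|\mid\mathcal F_n]\ge\kappa_0$ on $\{\rho_n\in\mathcal U\}$, for every real unit vector $u$.
6. Either $\mathbb E\|d_{n+1}\|=o(\sqrt{\alpha_n})$, or $\sum\|d_n\|^2<\infty$ almost surely.
7. $\sup_n\|\rho_n\|<\infty$ almost surely.

Theorem 1 uses only points 1–4. Theorem 2 does not use point 4.

Points 1, 3 and 7 are contained in Possnig's Assumption 5. Point 2 is the sense in which the linearization is understood, as in Benaïm and Faure 2012.

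For the noise, Possnig assumes a continuous positive definite covariance and bounded conditional moments of some order $q\ge2$. For every $q>2$ this implies point 5, by the conditional form of Hölder's inequality

$$\mathbb E|W|^2\le(\mathbb E|W|)^{\frac{q-2}{q-1}}(\mathbb E|W|^q)^{\frac1{q-1}}.$$

For the bias, the printed condition is $\mathbb E\|d_{n+1}\|=o(b_n)$, where $b_n\to0$ and $\alpha_n/b_n\to0$. The accompanying commentary describes it as $o(\alpha_n)$, which implies both points 4 and 6. Point 6 also admits $b_n=\sqrt{\alpha_n}$.

The following examples satisfy the printed assumptions and show why the corrections are needed. There is one state, and player $i$ earns $-\frac12\big(y_i-\tanh((Jy)_i)\big)^2$, where $J$ has zero diagonal. Thus $F(y)=\tanh(Jy)-y$ coordinatewise. Take $\alpha_n=1/(n+1)$, and let all noise coordinates be independent and symmetric. Each update averages the current action with a pathwise bounded target, so the iterates are bounded.

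Unless stated otherwise, $A_n=I$, the bias is zero, the noise coordinates are $\pm\frac14$, and there are two players with $J_{12}=J_{21}=2$. The origin is then unstable. The equilibria $\pm(\bar y,\bar y)$, where $\bar y=\tanh2\bar y>0$, are stable.

**Example 1** (Attainability). Start at $(\frac12,\frac12)$. Since $\tanh1-\frac14>\frac12$, neither action ever falls below $\frac12$. The stable equilibrium $-(\bar y,\bar y)$ is never learned.

**Example 2** (Relative stepsizes). Take three players with $J_{12}=J_{21}=J_{23}=2$, $J_{32}=-2$, and all other entries zero. Then $J$ is nilpotent, so the origin is stable for $F$. For $A_n=A=\operatorname{diag}(1,1,s)$ with $s>0$ small, $A(J-I)$ has an eigenvalue near $1$. By Theorem 2 the origin is never learned.

**Example 3** (Bias). Let $d_{n+1}=-\tanh(J\rho_n)$. Then $\rho_n$ is the average of $M_1,\dots,M_n$ and converges almost surely to the unstable origin. Here $\mathbb E\|d_{n+1}\|=O(\sqrt{\alpha_n})$, so the rate in point 6 is sharp.

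**Example 4** (The case $q=2$). Start at the origin. Let each coordinate of $M_n$ have absolute value $2^n$ with probability $4^{-n}$, and vanish otherwise. The covariance is $I$. With probability at least $\frac13$ no noise ever arrives, and the run stays at the unstable origin.

## Appendix B. Proofs

I use three standard facts. The first two concern a martingale $(S_k)$ starting at zero with $\sup_k\mathbb E\|S_k\|^2\le s^2<\infty$.

- It converges almost surely and in $L^2$.
- *Kolmogorov's inequality:* $\mathbb P[\sup_k\|S_k\|>t]\le s^2/t^2$.
- *Lévy's law:* $\mathbb P[\mathcal T\mid\mathcal F_n]\to\mathbf 1_{\mathcal T}$ almost surely, for every $\mathcal T\in\sigma(\bigcup_n\mathcal F_n)$.

Put $x_k=\rho_k-\rho^*$, $f_k(x)=A_kF(\rho^*+x)$, $\eta_k=A_kM_{k+1}$ and $r_k=A_kd_{k+1}$. Then, for some constant $m$,

$$x_{k+1}=x_k+\alpha_k\big(f_k(x_k)+\eta_k+r_k\big),\qquad \mathbb E[\|\eta_k\|^2\mid\mathcal F_k]\le m^2.$$

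Since $Df_k(x)\to H$ as $k\to\infty$ and $x\to0$, for every $\epsilon>0$ there is a ball around $0$ on which, for all large $k$,

$$\|f_k(x)-f_k(x')-H(x-x')\|\le\epsilon\|x-x'\|.\tag{2}$$

**Remark 1.** Suppose all eigenvalues of a real matrix $G$ have negative real part. Lyapunov's norm $|y|^2=\int_0^\infty\|e^{tG}y\|^2dt$ satisfies $|y\pm bGy|^2=|y|^2\mp b\|y\|^2+b^2|Gy|^2$. Hence there is $\gamma>0$ such that, for all small $b>0$ and all $y$,

$$|y+bGy|\le(1-\gamma b)|y|,\qquad |y-bGy|\ge(1+\gamma b)|y|.$$

### B.A. Proof of Theorem 1

Use the norm of Remark 1 for $G=H$. By (2), there is $\tau>0$ with $|f_k(x)-Hx|\le\frac\gamma2|x|$ for $|x|\le3\tau$ and all large $k$. Let $U=\{\rho:|\rho-\rho^*|<\tau\}$. Define

$$t_k=\sum_{j\ge k}\alpha_j\eta_j,\qquad y_k=x_k+t_k,\qquad h_k=|t_k|+\tfrac2\gamma\big(|Ht_k|+|r_k|\big).$$

Almost surely $h_k\to0$, by martingale convergence and point 4. (On paths where only the second alternative of point 4 holds, first replace $(\eta_k,r_k)$ by $(\eta_k+r_k,0)$.)

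We have $y_{k+1}=y_k+\alpha_k\big(f_k(y_k-t_k)+r_k\big)$. So for large $k$, whenever $|y_k|\le2\tau$ and $h_k\le\tau$,

$$|y_{k+1}|\le\big(1-\tfrac\gamma2\alpha_k\big)|y_k|+\tfrac\gamma2\alpha_kh_k.\tag{3}$$

Suppose that at some large date $n$,

$$\rho_n\in U\quad\text{and}\quad\sup_{k\ge n}h_k\le\tau.\tag{4}$$

By induction, $|y_k|\le2\tau$ and (3) hold for all $k\ge n$. Since $\sum\alpha_k=\infty$, it follows that $\limsup|y_k|\le\limsup h_k=0$. Hence $\rho_k\to\rho^*$.

Almost every run that visits $U$ infinitely often satisfies (4) at some large date. This proves the first claim and case (a). In case (b), Kolmogorov's inequality and the deterministic bound on the bias give $\mathbb P[\sup_{k\ge n}h_k\le\tau\mid\mathcal F_n]\ge\frac12$ for all large $n$. So (4) has probability at least $\frac12\mathbb P[\rho_n\in U]$, which is positive for infinitely many $n$. ■

### B.B. Proof of Theorem 2

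The first lemma bounds a bounded solution of a linear recursion by its inputs.

**Lemma 1.** *Let the real matrix $G$ have no eigenvalue with zero real part. There are $b_0,C_0>0$ with the following property. If $0<b_k\le b_0$, $\sum b_k=\infty$, and $(u_k)_{k\ge n}$ is a bounded sequence with*

$$u_k=s_k+\sum_{j=n}^{k-1}b_j(Gu_j+e_j),$$

*then $\sup\|u_k\|\le C_0\big(\sup\|s_k\|+\sup\|e_k\|\big)$.*

*Proof.* Assume the right side is finite. Put $y_k=u_k-s_k$ and $h_k=Gs_k+e_k$, so that $y_n=0$ and $y_{k+1}=y_k+b_kGy_k+b_kh_k$. Projecting on the stable and unstable subspaces of $G$, we may assume that all eigenvalues have real parts of the same sign. Use the norm of Remark 1 for $G$ or for $-G$, and let

$$a_k=|y_k|-\gamma^{-1}\sup_j|h_j|.$$

In the stable case, $a_{k+1}\le(1-\gamma b_k)a_k$ and $a_n\le0$. In the unstable case, $a_{k+1}\ge(1+\gamma b_k)a_k$, so one positive $a_k$ would make the sequence unbounded. In both cases $a_k\le0$ for all $k$, which gives the claim. □

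The second lemma says that a sum of nondegenerate martingale differences cannot be nearly constant with probability near one.

**Lemma 2.** *Let $Z=\sum D_k$, where the $D_k$ are complex martingale differences with $\sum\mathbb E|D_k|^2<\infty$. If $|Z(\omega)-Z(\omega')|\le\Delta$ for all $\omega,\omega'$ in an event $\Gamma$, then*

$$\Big(\sum_k(\mathbb E|D_k|)^2\Big)^{1/2}\le3\Delta+6\,\|Z\|_{L^2}\,\mathbb P[\Gamma^c]^{1/4}.$$

*Proof.* Put $c_k=\mathbb E|D_k|$ and $s^2=\sum c_k^2$. Let $\phi_k$ be $c_k\bar D_k/|D_k|$ (zero if $D_k=0$) minus its conditional expectation given the past, and let $Y=\sum\phi_k$. Then $|\phi_k|\le2c_k$, $\mathbb EY=0$, and $\mathbb E[ZY]=s^2$ by orthogonality. Apply

$$|y+\phi|^4\le|y|^4+4|y|^2\operatorname{Re}(\bar y\phi)+8|y|^2|\phi|^2+3|\phi|^4$$

to the partial sums of $Y$. The second term has mean zero, so

$$\mathbb E|Y|^4\le128\sum_{j<k}c_j^2c_k^2+48\sum_kc_k^4\le(3s)^4.$$

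On the product of two copies of the probability space, write $Z'=Z(\omega')$. Hölder's inequality gives

$$s^2=\mathbb E[(Z-Z')Y]\le3s\,\|Z-Z'\|_{L^{4/3}}.$$

Split the last norm over $\Gamma\times\Gamma$ and its complement. By Hölder's inequality again, it is at most $\Delta+\sqrt2\,\|Z\|_{L^2}(2\mathbb P[\Gamma^c])^{1/4}$. □

Now choose a complex unit row vector $v$ with $vH=\mu v$ and $\operatorname{Re}\mu>0$. Choose $\lambda\in(0,\frac13\operatorname{Re}\mu]$ different from the real part of every eigenvalue of $H$. Let $b_0,C_0$ be the constants of Lemma 1 for $G=H-\lambda I$. Point 5, applied to the real or imaginary part of $vA_k$, gives $\kappa>0$ with

$$\mathbb E[\,|v\eta_k|\mid\mathcal F_k]\ge\kappa\quad\text{on }\{\rho_k\in\mathcal U\}.\tag{5}$$

Let $0<\epsilon\le\min\{\frac14,\frac1{2C_0}\}$, and let $U\subset\mathcal U$ be an open ball around $\rho^*$ such that (2) holds on $U-\rho^*$. Suppose $\mathbb P[L\subset U]>0$. The iterates are bounded, so for some $n_0$ the event

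$$\mathcal T=\{\rho_k\in U\text{ for all }k\ge n_0\}$$

has positive probability. Enlarge $n_0$ so that (2) and $\alpha_k\le\min\{b_0,1/\lambda\}$ hold for $k\ge n_0$. I derive a contradiction when $\epsilon$ is small.

**Step 1: Discounting.** For a date $n\ge n_0$ and $k\ge n$, define

$$w_k=\prod_{j=n}^{k-1}(1+\lambda\alpha_j)^{-1},\qquad\theta_k=\prod_{j=n}^{k-1}(1+\mu\alpha_j)^{-1}.$$

Then $w_k\downarrow0$ and $\lambda\alpha_kw_{k+1}=w_k-w_{k+1}$. With $\beta=|\mu|/\lambda$, we also have $(1+\lambda\alpha_j)^2\le|1+\mu\alpha_j|\le(1+\lambda\alpha_j)^\beta$. Therefore

$$\sum_{k\ge n}\alpha_kw_{k+1}=\frac1\lambda,\qquad w_k^\beta\le|\theta_k|\le w_k^2.\tag{6}$$

The discounted noise and its scale are

$$Z=\sum_{k\ge n}\alpha_k\theta_{k+1}v\eta_k,\qquad\sigma_n^2=\sum_{k\ge n}\alpha_k^2w_{k+1}.$$

Discard the null set on which the series $Z$ diverges for some $n$. Errors will be measured by

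$$Q=\sup_{l\ge n}\Big\|\sum_{k=n}^{l}\alpha_kw_{k+1}\eta_k\Big\|,\qquad R=\sum_{k\ge n}\alpha_kw_{k+1}\|r_k\|.$$

By Cauchy–Schwarz and (6),

$$\mathbb ER\le\frac{\sigma_n}{\sqrt\lambda}\,\sup_{k\ge n}\frac{\mathbb E\|r_k\|}{\sqrt{\alpha_k}},\qquad R\le\sigma_n\Big(\sum_{k\ge n}\|r_k\|^2\Big)^{1/2}.$$

So under either alternative of point 6, $R/\sigma_n\to0$ in probability as $n\to\infty$.

**Step 2: Two trapped runs have nearly the same $Z$.** Take two outcomes in $\mathcal T$ at which $Q$ and $R$ are finite, and mark the second by primes. By (2), the difference $z_k=x_k-x_k'$ satisfies

$$z_{k+1}=z_k+\alpha_k(Hz_k+e_k+\zeta_k),\qquad\|e_k\|\le\epsilon\|z_k\|,$$

where $\zeta_k=\eta_k-\eta_k'+r_k-r_k'$. Multiplying by the two weights gives

$$w_{k+1}z_{k+1}-w_kz_k=\alpha_kw_{k+1}\big((H-\lambda I)z_k+e_k+\zeta_k\big),\tag{7}$$

$$\theta_{k+1}vz_{k+1}-\theta_kvz_k=\alpha_k\theta_{k+1}v(e_k+\zeta_k).\tag{8}$$

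The sequence $z_k$ is bounded, since both runs are trapped. By (7), Lemma 1 applies to $u_k=w_kz_k$, with steps $b_k=\alpha_k/(1+\lambda\alpha_k)$, errors $w_ke_k$, and $s_k=z_n+\sum_{j=n}^{k-1}\alpha_jw_{j+1}\zeta_j$. As $\|w_ke_k\|\le\epsilon\|u_k\|$ and $C_0\epsilon\le\frac12$, it yields

$$\sup_kw_k\|z_k\|\le2C_0\big(\|z_n\|+Q+Q'+R+R'\big).$$

Next, sum (8) over $k\ge n$. The left side telescopes to $-vz_n$, so by (6),

$$|Z-Z'|\le\|z_n\|+R+R'+\frac\epsilon\lambda\sup_kw_k\|z_k\|.$$

With $C_1=1+2C_0/\lambda$, the last two displays give

$$|Z-Z'|\le C_1\big(\|z_n\|+R+R'+\epsilon Q+\epsilon Q'\big).\tag{9}$$

**Step 3: Choosing the date.** Since $0<\sigma_n\to0$, there are arbitrarily large $n$ with $\sigma_n\ge\sigma_l$ for all $l\ge n$. For such an $n$, let $l$ be the first index with $w_l\le\frac12$. The terms of $\sigma_n^2$ with $k\ge l$ sum to $w_l\sigma_l^2\le\frac12\sigma_n^2$. Hence $\sum_{k=n}^{l-1}\alpha_k^2\ge\frac12\sigma_n^2$. For $n\le k<l$ we have $w_{k+1}\ge\frac12w_k\ge\frac14$, so (6) gives

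$$\sum_{k\ge n}\alpha_k^2|\theta_{k+1}|^2\ge c_0^2\sigma_n^2,\qquad c_0=4^{-\beta}/\sqrt2.\tag{10}$$

**Step 4: Choosing the history.** Let $B_n=\{\mathbb P[\mathcal T\mid\mathcal F_n]>1-\epsilon\}$. By Lévy's law, $\mathbb P[B_n]\to\mathbb P[\mathcal T]>0$. Since $R/\sigma_n\to0$ in probability, we can fix $n$ satisfying (10) such that

$$\mathbb P\big[\mathcal T\cap\{R\le\epsilon\sigma_n\}\mid B\big]>1-2\epsilon\tag{11}$$

holds for $B=B_n$. Split $B_n$ into countably many $\mathcal F_n$-events, on each of which $x_n$ varies by at most $\epsilon\sigma_n$. One of them has positive probability and still satisfies (11). Call it $B$.

Work under $\mathbb P_B=\mathbb P[\,\cdot\mid B]$. This leaves conditional expectations given $\mathcal F_k$ unchanged for $k\ge n$. By (11) and Kolmogorov's inequality, the event

$$\Gamma=B\cap\mathcal T\cap\{R\le\epsilon\sigma_n\}\cap\{Q\le\sigma_n/\sqrt\epsilon\}$$

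has $\mathbb P_B[\Gamma^c]\le(2+m^2)\epsilon$. By (9), $Z$ varies by at most $5C_1\sqrt\epsilon\,\sigma_n$ on $\Gamma$. Furthermore $\mathbb E_B|Z|^2\le m^2\sigma_n^2$, and (5) gives $\mathbb E_B|v\eta_k|\ge\kappa\,\mathbb P_B[\mathcal T]\ge\kappa/2$ for all $k\ge n$.

Apply Lemma 2 to $D_k=\alpha_k\theta_{k+1}v\eta_k$, use (10), and divide by $\sigma_n$:

$$\frac{\kappa c_0}2\le15C_1\sqrt\epsilon+6m\big((2+m^2)\epsilon\big)^{1/4}.$$

The constants $\kappa,c_0,C_1,m$ do not depend on $\epsilon$, so this fails for small $\epsilon$. For the corresponding ball $U$ we conclude that $\mathbb P[L\subset U]=0$. ■

### B.C. Proof of Theorem 3

Against a policy $q=(q_s)$, the value vector and the best response are determined by

$$V_s=\max_{p_s}\Big\{\pi(p_s,q_s)+\delta\sum_{s'}T_{ss'}(p_s+q_s)V_{s'}\Big\}.$$

Each $(1-\delta)V_s$ lies between the smallest and the largest of the static optima $\max_p\pi(p,q_{s'})$. By quasiconcavity and $\pi_{11}<0$, prices outside any given neighborhood of $p_N$ lose a fixed amount of stage profit once $q$ is close enough to $\rho_N$. So as $q\to\rho_N$, the vector $V$ tends to a constant vector and all maximizers tend to $p_N$. In particular, they satisfy the first order conditions.

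Differentiate the value equations and the first order conditions at $\rho_N$. There $\pi_1=0$, $V$ is constant, and the rows of $T'$ and $T''$ sum to zero. What remains is

$$(I-\delta T)\,dV=\pi_2\,dq,\qquad\pi_{11}\,dp+\pi_{12}\,dq+\delta T'\,dV=0.$$

These equations determine $(dV,dp)$ uniquely. By the implicit function theorem, the best response is $\mathcal C^1$ near $\rho_N$, and its Jacobian there is $J=(\pi_{12}I+\pi_2\Psi)/|\pi_{11}|$. Thus

$$H=\begin{bmatrix}-I&J\\J&-I\end{bmatrix},$$

whose eigenvalues are $-1\pm j$ for $j\in\operatorname{eig}(J)$. Their largest real part is $\chi-1$. Parts (1) and (2) follow from Theorems 1 and 2.

For part (3), each row of $T'$ has absolute sum at most $\int_\Omega|\partial_Pg|\,da$. The matrix $(I-\delta T)^{-1}$ is nonnegative with row sums $1/(1-\delta)$. So every eigenvalue $\nu$ of $\Psi$ satisfies

$$|\nu|\le\frac{\delta|\Omega|}{1-\delta}\,\sup_a|\partial_Pg(a;P_N)|.$$

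Hence $\chi<1$ as soon as the right side is below $-(\pi_{11}+\pi_{12})/\pi_2$. Finally, with $\ell=(p-c)/p$, marginal profit is $X(1+\xi_o\ell)$, and the bracket vanishes at $p_N$. Therefore $\pi_{11}+\pi_{12}=X\ell\,(d\xi_o+\xi_oG_N)$ and $\pi_2=X\ell\,\xi_c$. Since $\xi_o<0$, this gives the stated threshold. ■
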